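# ALGEBRAIC ATTACKS ON EVERY FEATURE AT ONCE: SHARP BOUNDS FOR INTEGRATED GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetry of the first layer of a neural network can change integrated gradients while fixing the output. We study how strongly one symmetry can change all attributions at once. Let $\tau$ be the largest leverage score of the first layer. We prove that one perturbation moves every attribution by at least a fraction $1-31\tau$ of the most its budget allows, for all inputs, base-points and later layers. A loss linear in $\tau$ is unavoidable. For every $\tau<1$ the best fraction has a positive lower bound independent of the dimension. Its worst-case order as $\tau\to1$ is $(1-\tau)^{3/2}$, up to a factor logarithmic in the dimension. These results are nowhere-zero flow theorems for arbitrary real matrices.

## 1. Introduction

The predictions of deep networks are often audited through feature attributions, and integrated gradients [3] is a standard way to compute them. Such an audit is of limited use if a small perturbation can alter the attributions while leaving the prediction intact.

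Simpson et al. [1] observed that the symmetries of the first layer supply such perturbations. If $F(x)=f(Wx+b)$ and $u\in\ker W$, then $x$ and $x-u$ have the same output but in general different explanations. The attacker needs to know only $W$. However, the conclusion of [1] is only that the two explanations differ, and the feature which the auditor inspects may not move at all. An attacker who does not know that feature must move all of them.

In this work, we show how far the attack can be strengthened in this direction. Its best strength over all features turns out to be

$$
\rho(W)=\max\Big\{\min_i|u_i| \;:\; u\in\ker W,\ \|u\|_\infty\le1\Big\}.
$$

We bound $\rho(W)$ in terms of the largest *leverage score* $\tau=\tau(W)$, which is the largest diagonal entry of the orthogonal projection onto the row space of $W$. For a layer of rank $r$ with $n$ inputs, the leverage scores have average $r/n$.

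We make three contributions:

1. We prove that $\rho(W)\ge1-31\tau$ for every $W$. Average pooling over odd windows has $\rho(W)=(1-\tau)/(1+\tau)$, so the linear rate is optimal.
2. We prove that $\rho(W)\ge c(\tau)>0$ for every $\tau<1$, whatever $n$ and $r$ are. At $\tau=1$ one has $\rho(W)=0$.
3. We prove that $\rho(W)\ge(1-\tau)^{3/2}/(16\log_2n)$, and construct layers with $\rho(W)\le\pi(1-\tau)^{3/2}$.

Section 2 reviews related work, and Section 3 relates $\rho(W)$ to integrated gradients. Section 4 describes a random choice of features adapted to the first layer. Section 5 proves the three lower bounds. Section 6 gives the resulting attacks and the examples which limit them, and Section 7 lists what remains open.

## 2. Adversarial Attacks and Flat Kernel Vectors

We use the following notion from [1], with the maximum norm adopted in its sequel [2]. The Euclidean budget of [1] is easier and is treated in Remark 2.

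**Definition 1.** Fix a network $F$, an explanation method $\phi$ and a budget $\varepsilon>0$. A point $\tilde x$ is an *adversarial example* at $x$ if $\|\tilde x-x\|_\infty\le\varepsilon$, $F(\tilde x)=F(x)$ and $\phi(F,\tilde x)\ne\phi(F,x)$.

Ghorbani et al. [4] and Dombrowski et al. [5] attack explanations by solving an optimisation problem at each input. Simpson et al. [1, 2] replace the optimisation with a group action. To our knowledge, these works give no lower bound on the change that holds for every feature.

Vector balancing gives the closest bounds for small $\tau$. Let $P$ be the orthogonal projection onto $\ker W$. Guo et al. [6] recently proved the Komlós conjecture; see also Karingula and Lovett [7]. Their bound, applied to the columns of $\mathrm{Id}-P$, gives $1-\rho=O(\sqrt\tau)$. Banaszczyk's theorem [8] gives $O(\tau\sqrt{\log n})$, and the zonotope theorem of Reis [9] gives $O(\tau\sqrt r)$. Our bound $O(\tau)$ improves on all three. We obtain it by applying the tools of [6] to an average of random zonotopes.

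Bang's plank lemma [10] applies for every $\tau<1$, but controls the Euclidean norm and directly gives only $\rho\ge(1-\tau)/\sqrt n$. Nazarov [11] adapted Bang's extremal argument to construct bounded functions with large coefficients. Proposition 7 is another adaptation of that argument.

When $W$ is the oriented incidence matrix of a graph, $1+1/\rho(W)$ is the circular flow number and the leverage scores are the effective resistances of the edges. Seymour's theorem [12] then gives $\rho\ge1/5$ whenever $\tau<1$. Lovász et al. [13], building on work of Thomassen, give $\rho\ge p/(p+1)$ for $6p$-edge-connected graphs, and hence $1-\rho=O(\tau)$ for graphs. Our results hold for all real matrices. Examples 2 and 3 show that neither Seymour's absolute constant nor the connectivity hypothesis carries over to this generality.

## 3. Integrated Gradients under Symmetries

Let $F(x)=f(Wx+b)$, where $W\ne0$ has $n\ge2$ columns and $f$ is real-valued and continuously differentiable. Several outputs are treated one at a time. For an input $x$ and a base-point $x'$, integrated gradients is

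$$
\mathrm{IG}(x,x',F)=(x-x')\odot\bar g,\qquad \bar g=\int_0^1\nabla F(x'+t(x-x'))\,\mathrm dt,
$$

where $\odot$ is the entrywise product. As in the examples of [1], the base-point stays fixed during the attack.

The attacks of [1] are $\tilde x=x-u$ with $Wu=0$, and $\tilde x=g^\top x$ with $Wg^\top=W$. Both satisfy $W\tilde x=Wx$. We call any such $\tilde x$ with $\|\tilde x-x\|_\infty\le\varepsilon$ an *algebraic perturbation* of $x$.

**Proposition 1.** *If $W\tilde x=Wx$, then*

$$
\mathrm{IG}(\tilde x,x',F)-\mathrm{IG}(x,x',F)=(\tilde x-x)\odot\bar g. \tag{1}
$$

*Proof.* The gradient $\nabla F(y)=W^\top\nabla f(Wy+b)$ depends only on $Wy$. The paths from $x'$ to $x$ and to $\tilde x$ have the same image under $W$ at each time, so they give the same $\bar g$. ∎

The same proof covers ReLU networks with gradients computed by backpropagation. By (1), no algebraic perturbation moves attribution $i$ by more than $\varepsilon|\bar g_i|$. We measure attacks against this ceiling.

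**Definition 2.** An algebraic perturbation has *strength* $\theta$ if

$$
|\mathrm{IG}_i(\tilde x,x',F)-\mathrm{IG}_i(x,x',F)|\ge\theta\,\varepsilon\,|\bar g_i|\qquad\text{for all }i.
$$

**Proposition 2.** *There is $u\in\ker W$, depending only on $W$ and $\varepsilon$, such that $x-u$ has strength $\rho(W)$ for all $f,b,x,x'$. If $\bar g$ has no zero entry, then no algebraic perturbation of $x$ has greater strength.*

*Proof.* Take $\varepsilon$ times a maximiser in the definition of $\rho(W)$ and apply (1). Conversely, suppose $\bar g$ has no zero entry and $\tilde x$ has strength $\theta$. By (1), every entry of $(\tilde x-x)/\varepsilon\in\ker W$ has modulus in $[\theta,1]$. ∎

If $W$ has no zero column, a generic linear $f$ already gives a vector $\bar g$ with no zero entry. Upper bounds on $\rho(W)$ therefore also limit attackers who know the input and the whole network.

## 4. The Leverage Scores of Neural Networks

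Let $r=\operatorname{rank}W$, and let $U$ be an $r\times n$ matrix whose rows form an orthonormal basis of the row space of $W$. Denote its columns by $a_1,\dots,a_n$. Then

$$
\ker U=\ker W,\qquad \sum_i a_ia_i^\top=\mathrm{Id},\qquad P=\mathrm{Id}-U^\top U.
$$

The leverage scores are $\tau_i=\|a_i\|_2^2$, and $\tau=\max_i\tau_i>0$. We write

$$
p_i=P_{ii}=1-\tau_i=\sum_jP_{ij}^2.
$$

If $\tau_i=1$, then $Pe_i=0$, so every kernel vector vanishes at $i$ and $\rho(W)=0$. From now on we assume $\tau<1$.

**Remark 1.** If $\tau\le1/2$, then $|P_{ij}|\le\tau\le p_i$ for $j\ne i$. Hence $u=\varepsilon Pe_i/p_i$ attains the ceiling $\varepsilon|\bar g_i|$. In this range, strength compares an attack with the best algebraic attack on each single feature.

For $S\subseteq\{1,\dots,n\}$, let $U_S$ consist of the columns indexed by $S$, and put $\Sigma_S=U_SU_S^\top$. We need a random set $S$ which rarely contains any given feature, but whose columns span $\mathbb R^r$ stably on average. This is provided by a form of volume sampling; see Dereziński and Warmuth [14] and Dereziński et al. [15]. We include the proof.

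**Proposition 3.** *The weights $\mu(S)=\tau^{|S|-r}(1-\tau)^{n-|S|}\det\Sigma_S$ form a probability distribution. For every $i$ and every $h\in\mathbb R^r$,*

$$
\Pr_\mu(i\in S)\le2\tau,\qquad \mathbb E_\mu\,h^\top\Sigma_S^{-1}h\le\frac{\|h\|_2^2}{\tau}. \tag{2}
$$

*Proof.* Let $B$ contain each index independently with probability $\tau$, so that $\mu(S)=\tau^{-r}\Pr(B=S)\det\Sigma_S$. By the Cauchy–Binet formula,

$$
\det\Sigma_B=\sum_{T\subseteq B,\ |T|=r}\det(U_T)^2.
$$

Its expectation is $\tau^r\det(UU^\top)=\tau^r$, so $\mu$ has total mass one. The same computation without column $i$ gives

$$
\Pr_\mu(i\notin S)=(1-\tau)\det(\mathrm{Id}-a_ia_i^\top)=(1-\tau)(1-\tau_i)\ge1-2\tau.
$$

Next, Cauchy–Binet gives

$$
h^\top\operatorname{adj}(\Sigma_B)h=\det(\Sigma_B+hh^\top)-\det\Sigma_B=\sum_{T\subseteq B,\ |T|=r-1}\det(U_T\,|\,h)^2.
$$

This quantity is nonnegative and has expectation $\tau^{r-1}\|h\|_2^2$. When $\Sigma_B$ is invertible, it equals $\det(\Sigma_B)\,h^\top\Sigma_B^{-1}h$. Discarding the singular outcomes and dividing by $\tau^r$ proves the second bound. ∎

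## 5. Flat Symmetries of Neural Networks

We first state the results of Guo et al. that we use. For a probability density $\varphi$ on $\mathbb R^d$, its variation in direction $h$ is

$$
V_h(\varphi)=\lim_{t\to0}\frac{\|\varphi(\cdot+th)-\varphi\|_{L^1}}{|t|}.
$$

A *body* will mean a nonempty, bounded, open, convex set. For a body $Z$ and a finitely supported probability measure $\nu$ on the unit sphere, put

$$
c_\nu(Z)=\inf_\varphi\int V_h(\varphi)\,\mathrm d\nu(h).
$$

The infimum is over probability densities which vanish outside $Z$ and have finite variation in every direction. Set $K=3\sqrt{2\pi}<7.52$.

**Theorem (Guo, Fang and Lu [6]).**

- **(a)** *The cube $(-K,K)^d$ carries a probability density $\varphi$ with $V_h(\varphi)\le\|h\|_2/3$ for all $h$* (Lemma 2.4).
- **(b)** *For bodies $Z_0,Z_1$ and $0\le t\le1$, one has $c_\nu((1-t)Z_0+tZ_1)\le(1-t)c_\nu(Z_0)+t\,c_\nu(Z_1)$* (Lemma 3.2).
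- **(c)** *Let $Z=-Z$ be a body with $c_\nu(Z)\le\kappa$ for all $\nu$. If $\kappa\max_i\|v_i\|_2\le1/3$, then $\sum_is_iv_i\in Z$ for some signs $s_i\in\{\pm1\}$* (Lemma 3.3 and Corollary 2.3).
- **(d)** *Any finite family of vectors $v_i$ has signs with $\|\sum_is_iv_i\|_\infty\le K\max_i\|v_i\|_2$* (Theorem 1.1).

Our main result lets the attacker prescribe the modulus of every coordinate. We choose signs and then correct the signed vector so that it lies in the kernel. The correction is an average of bounded vectors supported on the sets of Proposition 3, so each coordinate receives only $O(\tau)$ of it.

**Proposition 4.** *For every $m\in[0,1]^n$ there is $u\in\ker W$ with*

$$
\big||u_i|-m_i\big|\le2K\tau\qquad\text{for all }i.
$$

*In particular, $\rho(W)\ge1-31\tau$.*

*Proof.* Fix $S$ with $\mu(S)>0$. The map $U_S$ is onto $\mathbb R^r$, so

$$
Z_S=U_S\big((-K,K)^S\big)
$$

is a symmetric body. Let $\varphi$ be the density on $(-K,K)^S$ from (a). Its push-forward under $U_S$ is a probability density $\varphi_S$ on $Z_S$.

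Given $h\in\mathbb R^r$, the vector $z=U_S^\top\Sigma_S^{-1}h$ satisfies $U_Sz=h$ and $\|z\|_2^2=h^\top\Sigma_S^{-1}h$. Translating $\varphi$ by $tz$ translates $\varphi_S$ by $th$, and push-forward does not increase $L^1$ distances. Therefore

$$
V_h(\varphi_S)\le V_z(\varphi)\le\tfrac13\sqrt{h^\top\Sigma_S^{-1}h}. \tag{3}
$$

Now consider the Minkowski average

$$
Z=\sum_{S:\,\mu(S)>0}\mu(S)Z_S,
$$

which is again a symmetric body. By repeated use of (b), followed by (3), Jensen's inequality and (2), every $\nu$ satisfies

$$
c_\nu(Z)\le\mathbb E_\mu\,c_\nu(Z_S)\le\frac13\int\sqrt{\mathbb E_\mu\,h^\top\Sigma_S^{-1}h}\;\mathrm d\nu(h)\le\frac1{3\sqrt\tau}.
$$

The vectors $m_ia_i$ have norm at most $\sqrt\tau$. By (c), there is $s\in\{\pm1\}^n$ with $U(s\odot m)\in Z$. By the definition of $Z$, this means that

$$
U(s\odot m)=Uw,\qquad w=\sum_S\mu(S)\,\xi^S,
$$

for some vectors $\xi^S\in(-K,K)^n$ supported on $S$. By (2),

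$$
|w_i|\le K\Pr_\mu(i\in S)\le2K\tau.
$$

Thus $u=s\odot m-w$ lies in $\ker W$ and has the required moduli.

Finally, take $m=(1,\dots,1)$. If $2K\tau<1$, rescaling $u$ gives

$$
\rho(W)\ge\frac{1-2K\tau}{1+2K\tau}\ge1-4K\tau\ge1-31\tau.
$$

Otherwise $1-31\tau<0$ and there is nothing to prove. ∎

For larger $\tau$ the correction may cancel a coordinate entirely. We then divide the features into a bounded number of weakly interacting classes. In the next two propositions,

$$
k=\left\lceil\frac{32K^2}{1-\tau}\right\rceil.
$$

**Proposition 5.** *The features can be partitioned into classes $S_1,\dots,S_k$, possibly empty, with the following property. For every $l$ and every $T\subseteq S_l$ there is $y\in\ker W$ such that*

$$
|y_j|\ge\tfrac34\ \text{ on }T,\qquad |y_j|\le\tfrac14\ \text{ on }S_l\setminus T,\qquad \|y\|_\infty\le\tfrac14\sqrt k.
$$

*Proof.* Choose a partition minimising the sum of $P_{ij}^2$ over pairs $i\ne j$ in the same class. Moving $i\in S_l$ to another class cannot lower this sum, so

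$$
\sum_{j\in S_l\setminus\{i\}}P_{ij}^2\le\frac1k\sum_{j\ne i}P_{ij}^2\le\frac{p_i}k.
$$

If $T$ is empty, take $y=0$. Otherwise, for $i\in T$ define $v_i\in\mathbb R^n$ by

$$
(v_i)_j=\begin{cases}0,&j=i,\\ P_{ij}/p_i,&j\in S_l\setminus\{i\},\\ P_{ij}/(p_i\sqrt k),&j\notin S_l.\end{cases}
$$

Then $\|v_i\|_2^2\le2/(kp_i)\le1/(16K^2)$. By (d), some signed sum $z=\sum_{i\in T}s_iv_i$ has $\|z\|_\infty\le1/4$.

Put $y=\sum_{i\in T}s_iPe_i/p_i\in\ker W$. Its $j$-th entry is $s_j+z_j$ on $T$, $z_j$ on $S_l\setminus T$, and $\sqrt k\,z_j$ outside $S_l$. Since $k\ge25$, the three bounds follow. ∎

We treat the classes at successively smaller scales. This follows the spirit of Jaeger's 8-flow theorem [16], which combines flows whose supports cover the edges.

**Proposition 6.** *One has $\rho(W)\ge k^{-k}$. In particular, $\rho(W)$ has a positive lower bound depending only on $\tau<1$.*

*Proof.* Start with $u^0=0$. For $l=1,\dots,k$, let $y^l$ be given by Proposition 5 for

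$$
T_l=\{i\in S_l:|u^{l-1}_i|<\tfrac12k^{-l}\},
$$

and set $u^l=u^{l-1}+k^{-l}y^l$. On $T_l$ we have $|u^l_i|\ge(\frac34-\frac12)k^{-l}$. On $S_l\setminus T_l$ we have $|u^l_i|\ge(\frac12-\frac14)k^{-l}$. Hence $|u^l_i|\ge\frac14k^{-l}$ throughout $S_l$.

For $0\le l\le k$, the later steps contribute

$$
\|u^k-u^l\|_\infty\le\frac{\sqrt k}4\sum_{j>l}k^{-j}=\frac{\sqrt k}{4(k-1)}\,k^{-l}\le\frac18k^{-l}.
$$

Every entry of $u^k$ therefore has modulus at least $\frac18k^{-k}$, while the case $l=0$ gives $\|u^k\|_\infty\le\frac18$. ∎

This bound decays quickly as $\tau\to1$. At the cost of one logarithm of the dimension, we obtain the optimal power of $1-\tau$. The proof does not use [6]. It uses Bonami's two-point inequality [17]: for real $\alpha,\beta$ and $q\ge2$,

$$
\left(\frac{|\alpha+\beta|^q+|\alpha-\beta|^q}2\right)^{2/q}\le\alpha^2+(q-1)\beta^2. \tag{4}
$$

**Proposition 7.** *There is $u\in\ker W$ with*

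$$
\frac{p_i^{3/2}}{4\log_2n}\le|u_i|\le4\sqrt{p_i}\qquad\text{for all }i.
$$

*In particular, $\rho(W)\ge(1-\tau)^{3/2}/(16\log_2n)$.*

*Proof.* The matrix with entries $M_{ji}=P_{ji}^2/p_j$ is nonnegative and has row sums one. The same holds for $R=\sum_{l\ge0}2^{-l-1}M^l$. Moreover, $R_{jj}\ge1/2$, and $RM=2R-\mathrm{Id}\le2R$ entrywise.

Put $q=1+\log_2n\ge2$. For $u\in\ker W$, write $t_j=u_j/\sqrt{p_j}$ and define

$$
N_l(u)=\Big(\sum_jR_{lj}(|t_j|-1)^2\Big)^{1/2},\qquad E(u)=\sum_{l=1}^nN_l(u)^q.
$$

The function $E$ is continuous and tends to infinity with $\|u\|_2$, so it has a minimiser $u$ on $\ker W$. Since $E(u)\le E(0)=n$, each $N_j(u)$ is at most $n^{1/q}\le2$. Hence $(|t_j|-1)^2\le8$ and $|t_j|<4$, which is the upper bound.

For the lower bound, fix $i$ and set

$$
\eta=\frac{\sqrt{p_i}}{2(q-1)},\qquad u^\pm=u\pm\eta Pe_i,\qquad N_l^\pm=N_l(u^\pm).
$$

Passing to $u^\pm$ changes $t_j$ by $\pm h_j$, where $h_j=\eta P_{ji}/\sqrt{p_j}$. We have $h_i=\eta\sqrt{p_i}$ and

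$$
D_l:=\sum_jR_{lj}h_j^2=\eta^2(RM)_{li}\le2\eta^2R_{li}. \tag{5}
$$

For real $t$ and $h$, the identity $|t+h|+|t-h|=2\max(|t|,|h|)$ gives

$$
\frac{(|t+h|-1)^2+(|t-h|-1)^2}2=(|t|-1)^2+h^2-2\max(|h|-|t|,0).
$$

Sum this over $j$ with weights $R_{lj}$, keeping the last term only for $j=i$. We obtain

$$
\frac{(N_l^+)^2+(N_l^-)^2}2\le N_l(u)^2+D_l-2R_{li}\big(\eta\sqrt{p_i}-|t_i|\big). \tag{6}
$$

Let $\alpha=(N_l^++N_l^-)/2$ and $\beta=(N_l^+-N_l^-)/2$. The left-hand side of (6) is $\alpha^2+\beta^2$. The triangle inequality in the weighted Euclidean norm gives $\beta^2\le D_l$. Combining (4), (5) and (6),

$$
\begin{aligned}
\left(\frac{(N_l^+)^q+(N_l^-)^q}2\right)^{2/q}
&\le N_l(u)^2+2R_{li}\big((q-1)\eta^2-\eta\sqrt{p_i}+|t_i|\big)\\
&=N_l(u)^2+2R_{li}\Big(|t_i|-\frac{p_i}{4(q-1)}\Big).
\end{aligned}
$$

Suppose that $|t_i|<p_i/(4(q-1))$. The last expression is then at most $N_l(u)^2$ for every $l$, and strictly smaller for $l=i$. Raising to the power $q/2$ and summing gives $E(u^+)+E(u^-)<2E(u)$, contrary to minimality. Thus $|t_i|\ge p_i/(4\log_2n)$. ∎

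## 6. Optimal Algebraic Attacks on Integrated Gradients

Propositions 2, 4, 6 and 7 combine as follows.

**Corollary 1.** *Let $\tau=\tau(W)<1$, $k=\lceil576\pi/(1-\tau)\rceil$ and $\varepsilon>0$. There is one $u\in\ker W$ with $\|u\|_\infty\le\varepsilon$ such that $x-u$ has strength*

$$
\max\left\{1-31\tau,\quad k^{-k},\quad\frac{(1-\tau)^{3/2}}{16\log_2n}\right\}
$$

*for every network with first layer $W$, every input $x$ and every base-point $x'$. It is an adversarial example for integrated gradients whenever $\bar g\ne0$.*

The guarantee is entrywise. Consequently, in every $\ell_p$ norm and on every set of features, this perturbation achieves at least the same fraction of the change caused by any other algebraic perturbation.

We now show that the dependence on $\tau$ cannot be substantially improved. None of the matrices below has a zero column, so the converse in Proposition 2 applies to them.

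**Example 1 (average pooling).** Let $W$ average over disjoint windows of odd size $\ell=2d+1\ge3$ which cover the features. Every leverage score is $\tau=1/\ell$.

A kernel vector sums to zero on each window. If it has no zero entry, then in a given window one sign occurs at least $d+1$ times and the other at most $d$ times. Hence $(d+1)\min_i|u_i|\le d\|u\|_\infty$. Equality holds when each window has $d$ entries equal to $1$ and $d+1$ entries equal to $-d/(d+1)$. Therefore

$$
\rho(W)=\frac d{d+1}=\frac{1-\tau}{1+\tau}.
$$

**Example 2 (the exponent $3/2$).** Let $\ell\ge2$ and $d_j=(\cos(\pi j/\ell),\sin(\pi j/\ell))$ for $1\le j\le\ell$. Define $J:\mathbb R^2\to\mathbb R^{\ell+2}$ by

$$
Jy=\left(\frac{y_1}{\sqrt2},\ \frac{y_2}{\sqrt2},\ \frac{\langle y,d_1\rangle}{\sqrt\ell},\ \dots,\ \frac{\langle y,d_\ell\rangle}{\sqrt\ell}\right).
$$

Since $\sum_jd_jd_j^\top=\frac\ell2\,\mathrm{Id}$, the map $J$ is an isometry. Choose $W$ whose kernel is the image of $J$. Then $P=JJ^\top$ has diagonal $(\frac12,\frac12,\frac1\ell,\dots,\frac1\ell)$, so $1-\tau=1/\ell$.

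For a unit vector $y$, one of the first two entries of $Jy$ has modulus at least $1/2$. Some line $\mathbb Rd_j$ lies within angle $\pi/(2\ell)$ of the line perpendicular to $y$. The corresponding entry of $Jy$ has modulus at most $\pi/(2\ell^{3/2})$. Therefore

$$
\rho(W)\le\pi(1-\tau)^{3/2}.
$$

**Corollary 2.** *Let $\rho^*(\tau)$ be the infimum of $\rho(W)$ over all $W$ with $\tau(W)\le\tau$. Let $\rho_n^*(\tau)$ be the same infimum over matrices with at most $n$ columns.*

1. *If $0<\tau\le1/3$, then $\tau\le1-\rho^*(\tau)\le31\tau$.*
2. *For $0<\tau\le1$, one has $\rho^*(\tau)>0$ if and only if $\tau<1$.*
3. *If $1/2\le\tau<1$ and $n\ge2+1/(1-\tau)$, then*

$$
\frac{(1-\tau)^{3/2}}{16\log_2n}\le\rho_n^*(\tau)\le6(1-\tau)^{3/2}.
$$

*Proof.* The lower bounds on $\rho^*$ and $\rho_n^*$ follow from Propositions 4, 6 and 7, whose bounds are nonincreasing in $\tau$ and $n$. The case $\tau=1$ was noted in Section 4.

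For the first statement, use Example 1 with the least odd $\ell\ge1/\tau$. Then $\ell<1/\tau+2$, so

$$
1-\rho(W)=\frac2{\ell+1}\ge\frac{2\tau}{1+3\tau}\ge\tau.
$$

For the third, use Example 2 with $\ell=\lfloor1/(1-\tau)\rfloor\ge2/(3(1-\tau))$, and note that $\pi(3/2)^{3/2}<6$. ∎

Our last example shows that small leverage cannot be replaced by small relative rank, even when each feature is easy to attack separately.

**Example 3.** Let $H$ be an $r\times r$ Hadamard matrix, and let $W=(\mathrm{Id}\,|\cdots|\,\mathrm{Id}\,|\,H)$ with $\ell\ge2$ identity blocks. Then $r/n=1/(\ell+1)$. For each feature $i$, spreading a correction evenly over the other identity blocks gives a kernel vector with $u_i=1$ and all other entries of modulus at most $1/(\ell-1)$. For the incidence matrix of a connected graph, this property is $\ell$-edge-connectivity.

Now let $u\in\ker W$ have $\|u\|_\infty\le1$ and last block $y$. Then $\|Hy\|_\infty\le\ell$, so

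$$
r^2\min_j|y_j|^2\le r\|y\|_2^2=\|Hy\|_2^2\le r\ell^2.
$$

Thus $\rho(W)\le\ell/\sqrt r$, which tends to zero as $r\to\infty$ for every fixed $\ell$.

**Remark 2.** Under the Euclidean budget $\|u\|_2\le\varepsilon$ of [1], one always has $\min_i|u_i|\le\varepsilon/\sqrt n$. Here Bang's argument [10] already achieves a fraction $1-\tau$ of this ceiling. Let $s\in\{\pm1\}^n$ maximise $s^\top Ps$. Flipping $s_i$ changes this value by $4p_i-4s_i(Ps)_i\le0$, so $|(Ps)_i|\ge1-\tau$. The vector $u=\varepsilon Ps/\sqrt n$ is within the budget and gives the claim.

## 7. Conclusions and Future Work

We have shown that one symmetry of the first layer attacks every integrated gradients attribution at once, with a guarantee independent of the input, the base-point and the later layers. The worst-case loss in strength has exact order $\tau$ for small leverage. A dimension-free guarantee persists exactly while $\tau<1$, and the worst-case strength near $\tau=1$ is $(1-\tau)^{3/2}$ up to a factor $O(\log n)$.

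Two questions remain open. We do not know whether the logarithm in Proposition 7 can be removed, or even whether $\rho^*(\tau)$ is bounded below by a power of $1-\tau$. Also, Proposition 4 is an existence result, and we have not given a polynomial-time algorithm attaining the loss $O(\tau)$.

## References

[1] L. Simpson, F. Costanza, K. Millar, A. Cheng, C.-C. Lim and H. G. Chew, "Algebraic adversarial attacks on integrated gradients," arXiv preprint, July 2024.

[2] L. Simpson, F. Costanza, K. Millar, A. Cheng, C.-C. Lim and H. G. Chew, "Algebraic adversarial attacks on explainability models," arXiv:2503.12683, 2025.

[3] M. Sundararajan, A. Taly and Q. Yan, "Axiomatic attribution for deep networks," ICML, 2017.

[4] A. Ghorbani, A. Abid and J. Zou, "Interpretation of neural networks is fragile," AAAI, 2019.

[5] A.-K. Dombrowski et al., "Explanations can be manipulated and geometry is to blame," NeurIPS, 2019.

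[6] S. Guo, E. X. Fang and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026.

[7] S. R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture," arXiv:2609.20979, 2026.

[8] W. Banaszczyk, "Balancing vectors and Gaussian measures of $n$-dimensional convex bodies," *Random Structures & Algorithms*, vol. 12, 1998.

[9] V. Reis, "Optimal vector balancing for zonotopes," arXiv:2605.23866, 2026.

[10] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, 1951.

[11] F. Nazarov, "The Bang solution of the coefficient problem," *St. Petersburg Math. J.*, vol. 9, 1998.

[12] P. D. Seymour, "Nowhere-zero 6-flows," *J. Combin. Theory Ser. B*, vol. 30, 1981.

[13] L. M. Lovász, C. Thomassen, Y. Wu and C.-Q. Zhang, "Nowhere-zero 3-flows and modulo $k$-orientations," *J. Combin. Theory Ser. B*, vol. 103, 2013.

[14] M. Dereziński and M. K. Warmuth, "Unbiased estimates for linear regression via volume sampling," NeurIPS, 2017.

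[15] M. Dereziński, F. Liang and M. W. Mahoney, "Bayesian experimental design using regularized determinantal point processes," AISTATS, 2020.

[16] F. Jaeger, "Flows and generalized coloring theorems in graphs," *J. Combin. Theory Ser. B*, vol. 26, 1979.

[17] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, 1970.
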